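# Tracking the Nearest Kronecker Product of the Fisher Matrix in One Pass with Nearly Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers such as Shampoo, SOAP and DyKAF replace the empirical Fisher matrix of an $m\times n$ layer ($m\le n$) by a Kronecker product. The best product in the Frobenius norm is defined through a matrix with $m^2n^2$ entries, so the factors are usually updated by heuristics. We show that the full matrix is not needed. A randomized one-pass algorithm approximates the rearranged Fisher matrix to relative spectral error $\varepsilon$ with memory
$$n^2\min\{\varepsilon^{-4},\ m^{2/3}\varepsilon^{-4/3},\ m^2\},$$
up to polylogarithmic factors. With high probability this holds at every step, for arbitrary gradients, even if they depend on the algorithm's state. The resulting factors attain a $1-2\varepsilon$ fraction of the best cosine similarity. Under a constant spectral gap, they give the nearest Kronecker product to relative error $O(\varepsilon)$. For this second task we prove a matching lower bound, for all $2\le m\le n$ and all $\varepsilon$ below a constant. For tensors of fixed order $d\ge3$ and side $n$, near-optimal cosine similarity at small constant $\varepsilon$ takes $\widetilde\Theta(n^{(d+3)/2})$ bits between steps, if computation within a step is unrestricted.

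## 1 Introduction

Curvature-aware optimizers precondition the gradient with an approximation of the Fisher information matrix. Even for one layer this matrix is too large to store. K-FAC (Martens and Grosse, 2015), Shampoo (Gupta et al., 2018) and SOAP (Vyas et al., 2024) therefore keep two Kronecker factors with $m^2+n^2$ entries in total.

A natural target for these factors is the nearest Kronecker product. Morwani et al. (2024) showed that the square of Shampoo's approximation is one power iteration towards it. Yudin et al. (2025) proposed DyKAF, which follows it with a projector-splitting integrator. They bound the error of one step when the Fisher matrix is already close to a Kronecker product. They also identify the underlying obstacle: the optimal factors appear to require the full Fisher matrix.

General streaming results support this concern. The optimal factors are the leading singular vectors of an $m^2\times n^2$ matrix. For a general matrix with a constant spectral gap, finding such vectors accurately in one pass essentially requires storing the matrix (Price and Xun, 2024).

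We show that the positivity of the Fisher matrix removes this obstacle, and we determine the memory that is required. Our main contributions are:

- We give a randomized one-pass sketch of the rearranged Fisher matrix with relative spectral error $\varepsilon$ and memory $\widetilde O(n^2\min\{\varepsilon^{-4},m^{2/3}\varepsilon^{-4/3},m^2\})$ (Theorem 1). At constant $\varepsilon$ this is Shampoo's memory up to polylogarithmic factors. It needs no stationarity, spectral gap or closeness to a Kronecker product.
- We prove a matching lower bound for computing the nearest Kronecker product to small relative error $\varepsilon$, even under a large constant gap (Theorem 2). With signed updates, small constant error already needs $\Omega(m^2n^2)$ bits (Proposition 6).
- For tensors of fixed order $d\ge3$ and side $n$, we show that the memory exponent at small constant error is $(d+3)/2$ (Theorem 3). The upper bound in this case is not computationally efficient.

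The logarithmic factors in our bounds are large. The results concern the complexity of the approximation problem, and we make no claim about training performance.

## 2 Notation and Background

### 2.1 Preliminaries

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. For symmetric $X$, let $|X|=(X^2)^{1/2}$. Vectorization is row-major. The empirical Fisher matrix of gradients $G_1,\dots,G_t\in\mathbb R^{m\times n}$, $m\le n$, is
$$F_t=\sum_{s\le t}\operatorname{vec}(G_s)\operatorname{vec}(G_s)^\top .$$
The rearrangement $\mathcal R$ is the linear map with $\mathcal R(X\otimes Y)=\operatorname{vec}(X)\operatorname{vec}(Y)^\top$. Thus $\mathcal R(F_t)=\sum_s G_s\otimes G_s$ is the matrix of the map $Y\mapsto\sum_sG_sYG_s^\top$.

**Definition 1.** Let
$$\sigma(F)=\|\mathcal R(F)\|_2=\max_{\|X\|=\|Y\|=1}\langle F,X\otimes Y\rangle .$$
The *gap* is $\gamma(F)=1-\sigma_2/\sigma(F)$, where $\sigma_2$ is the second singular value of $\mathcal R(F)$.

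A nearest Kronecker product $K$ of $F$ corresponds to a leading term in the SVD of $\mathcal R(F)$ (Van Loan and Pitsianis, 1993). It satisfies $\|K\|=\sigma(F)$ and $\|F-K\|^2=\|F\|^2-\sigma(F)^2$. It also maximizes the cosine similarity $\cos(F,K)=\langle F,K\rangle/(\|F\|\|K\|)$ among Kronecker products.

The following facts are standard. Part (b) is the operator Cauchy–Schwarz inequality (see Pisier, 1996).

**Proposition 1.**

(a) If $F\succeq0$, the maximum in Definition 1 is attained at $X,Y\succeq0$. For symmetric $X,Y$ we have $|\langle F,X\otimes Y\rangle|\le\langle F,|X|\otimes|Y|\rangle$. If $0\preceq F\preceq F'$, then $\sigma(F)\le\sigma(F')$.

(b) $\|\sum_tA_t\otimes B_t\|_2^2\le\|\sum_tA_tA_t^\top\|_2\,\|\sum_tB_t^\top B_t\|_2$. The same bound holds with $A$ and $B$ exchanged on the right.

*Proof.* For (a), take SVDs $X=\sum_i\alpha_ix_i\tilde x_i^\top$ and $Y=\sum_j\beta_jy_j\tilde y_j^\top$. Then
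$$\langle F,X\otimes Y\rangle=\sum_{s,i,j}\alpha_i\beta_j(x_i^\top G_sy_j)(\tilde x_i^\top G_s\tilde y_j).$$
By Cauchy–Schwarz, its modulus is at most the geometric mean of the values at two positive semidefinite pairs with the same norms. All three claims follow. For (b), write $\sum_t(A_t\otimes I)(I\otimes B_t)$ as a block row times a block column. ∎

**Definition 2.** An *$\varepsilon$-sketch* of $F$ is a representation of a matrix $\widehat F$ with $\sigma(F-\widehat F)\le\varepsilon\,\sigma(F)$.

### 2.2 The one-pass model

An algorithm sees $G_1,\dots,G_T$ once, in order. Its *memory* is the number of bits kept between steps. Arithmetic within a step is exact, and an $n\times n$ eigendecomposition counts as $O(n^3)$ operations.

A stream is *adaptive* if $G_t$ may depend on all earlier states and random bits of the algorithm. This is the relevant setting for an optimizer, because the preconditioner affects later gradients.

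Zero gradients are skipped, and the others have norms in $[2^{-\Gamma},2^\Gamma]$ with $\Gamma\ge1$. The notation $\widetilde O$ hides powers of $\log(nT\Gamma/(\varepsilon\delta))$, where $\delta$ is the failure probability. All guarantees are relative, so they also cover an exponential moving average with parameter $\beta$: feed in $\beta^{-t/2}G_t$ and rescale the output.

## 3 The Memory Angle of Shampoo and DyKAF

The existing updates can be far from optimal. Take $m=n=k+1$ and the gradients $e_1e_j^\top$ and $e_je_1^\top$ for $j=2,\dots,n$. Shampoo's statistics are $L=R=\operatorname{diag}(k,1,\dots,1)$. Here $\langle F,L\otimes R\rangle/\|L\otimes R\|<2$, while $\sigma(F)\ge\sqrt k$. DyKAF, initialized from $G_1=e_1e_1^\top$, ignores $G_2=c\,e_2e_2^\top$ however large $c$ is.

On non-adaptive streams, linear sketches give $\|F-L\otimes R\|\le(1+\varepsilon)\|F-K\|$ (Clarkson and Woodruff, 2009). This is strong when $F$ is nearly a Kronecker product, but it can be vacuous otherwise. One orthogonal $m\times m$ gradient has $\|F\|=m$ and $\sigma(F)=1$. For $m\ge2$, the zero matrix then meets this guarantee whenever $\varepsilon\ge m^{-2}$.

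An $\varepsilon$-sketch gives an error that scales with the optimal product itself.

**Proposition 2.** Let $\widehat F$ be an $\varepsilon$-sketch of a nonzero $F\succeq0$, with $\varepsilon\le1/2$. Let $(\hat\sigma,X,Y)$ be a leading singular triple of $\mathcal R(\widehat F)$ compressed to symmetric matrices on both sides. Set $L=\hat\sigma|X|$ and $R=|Y|$. Then
$$\cos(F,L\otimes R)\ge(1-2\varepsilon)\cos(F,K),\qquad \|F-L\otimes R\|^2\le\|F-K\|^2+4\varepsilon\|K\|^2 .$$
If $\gamma(F)>0$, then also $\|L\otimes R-K\|\le5\varepsilon\|K\|/\gamma(F)$.

*Proof.* See Appendix A.

We can now state the main results. Put
$$\mathcal M(m,n,\varepsilon)=n^2\min\{\varepsilon^{-4},\,m^{2/3}\varepsilon^{-4/3},\,m^2\}.$$
The three regimes meet at $\varepsilon=m^{-1/4}$ and $\varepsilon=m^{-1}$.

**Theorem 1.** Let $m\le n$ and $\varepsilon,\delta\in(0,1/2]$. Algorithm 1 uses $\widetilde O(\mathcal M)$ bits and $\widetilde O(n^3+\mathcal M)$ operations per step. On every adaptive stream, with probability at least $1-\delta$, it holds an $\varepsilon$-sketch $\widehat F_t$ of $F_t$ at every step $t\le T$. Multiplying a vector by $\mathcal R(\widehat F_t)$ or its transpose takes $\widetilde O(n\mathcal M)$ operations.

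The triple in Proposition 2 can therefore be approximated by the power or Lanczos method without forming $\widehat F_t$.

**Theorem 2.** There is an absolute constant $\varepsilon_0>0$ such that the following holds for $2\le m\le n$ and $0<\varepsilon\le\varepsilon_0$. Suppose that, on every fixed stream of at most $mn$ gradients with $\gamma(F)\ge0.99$, a randomized one-pass algorithm returns $L,R$ with $\|L\otimes R-K\|\le\varepsilon\|K\|$ with probability at least $2/3$. Then it uses $\Omega(\mathcal M(m,n,\varepsilon))$ bits.

By Proposition 2, an $\varepsilon/6$-sketch solves this task. Hence, for small $\varepsilon$, both sketching and finding the nearest Kronecker product under a constant gap have memory complexity $\widetilde\Theta(\mathcal M)$.

## 4 Dynamic Block Decomposition of the Gradients

A natural estimator of $\sum_tG_t\otimes G_t$ is $S\otimes S$, where $S=\sum_t\pm G_t$ has random signs. It is poor when the row and column energies are unbalanced. For the gradients $e_1e_j^\top$, $j\le n$, its norm is $n$, while $\sigma(F)=\sqrt n$.

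In this example, however, $S$ has one nonzero row, so many independent copies are cheap. We split every stream online into blocks for which imbalance is always offset by small size.

### 4.1 Weights from the DyKAF recursion

The stream is divided into *epochs*. Each epoch has a scale $\lambda$, and within it we write $\bar G_t=G_t/\sqrt\lambda$. Starting from $U=I_m/\sqrt m$ and $V=I_n/\sqrt n$, we solve
$$U_t=U_{t-1}+\bar G_tV_t\bar G_t^\top,\qquad V_t=V_{t-1}+\bar G_t^\top U_t\bar G_t. \tag{1}$$
This is the factor update of DyKAF, made implicit, with a frozen step size and without normalization. We use its iterates only as weights.

The gradient is *accepted* if $\|\bar G_t\|_2^2\le1/2$ and the solution satisfies $\|U_t\|,\|V_t\|\le3$. Otherwise the epoch is closed without it, and $G_t$ starts a new epoch. The new scale is the least power of two that is at least $\max\{2\lambda,2\|G_t\|_2^2\}$. The first gradient starts an epoch by the same rule with $\lambda=0$.

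**Proposition 3.** The first gradient of each epoch is accepted, and the current scale satisfies $\lambda\le4\sigma(F_t)$. Equation (1) takes $O(n^3)$ operations to solve. Within an epoch, $U_t,V_t\succ0$ and
$$U_t-U_{t-1}\succeq\bar G_tV_t\bar G_t^\top,\qquad V_t-V_{t-1}\succeq\bar G_t^\top U_t\bar G_t. \tag{2}$$

*Proof.* See Appendix B. We state (2) as inequalities because this form survives rounding.

### 4.2 Blocks

Let $a_*=\lceil\log_4m\rceil$. For each $0\le a<a_*$ we keep an orthonormal list of vectors, which is empty at the start of the epoch. Let $H_{a,t}$ project onto its span after step $t$. At step $t$ we append the eigenvectors of $(I-H_{a,t-1})U_t(I-H_{a,t-1})$ with eigenvalues above $2^{-a}$. Define
$$D_{-1,t}=0,\qquad D_{a,t}=H_{a,t}U_t(U_t+2^{-a}I)^{-1}\quad(0\le a<a_*),\qquad D_{a_*,t}=I,$$
and put $P_{a,t}=D_{a,t}-D_{a-1,t}$ for $0\le a\le a_*$. Define $Q_{b,t}$ from $V_t$ in the same way, for $0\le b\le\lceil\log_4n\rceil$.

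For $i=(a,b)$ set
$$G^i_t=P_{a,t}\bar G_tQ_{b,t}^\top,\qquad \rho_i=2^{b-a},\qquad \bar\rho_i=2^{|b-a|},\qquad d_i=4^{a+b}.$$
Then $\bar G_t=\sum_iG_t^i$. There are at most $\ell^2$ blocks, where $\ell=\lfloor\log_2n\rfloor+1$. Let $\kappa=192\ell^2$.

**Proposition 4.** In every epoch and for every $i$,
$$\sum_tG_t^i(G_t^i)^\top\preceq\kappa\rho_iI,\qquad\sum_t(G_t^i)^\top G_t^i\preceq\kappa\rho_i^{-1}I. \tag{3}$$
Moreover, $G^i_t=W_aZ^i_t(W'_b)^\top$, where the *core* $Z_t^i$ has $O(d_i)$ entries. The matrices $W_a,W'_b$ are determined by the stored lists, and the identity remains valid when the lists grow.

*Proof.* See Appendix C.

Since $4^a\le4m$ and $4^b\le4n$, we have
$$\bar\rho_i^{\,2}d_i\le16n^2,\qquad d_i\le16mn. \tag{4}$$
The first inequality is the required trade-off between imbalance and size.

## 5 The Sketching Algorithm

An epoch contributes $\lambda\sum_{i,j}\Phi^{ij}$ to $\mathcal R(F_t)$, where $\Phi^{ij}=\sum_sG^i_s\otimes G^j_s$. By (3) and Proposition 1(b),
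$$\|\Phi^{ij}\|_2\le\kappa\min\{\rho_i/\rho_j,\ \rho_j/\rho_i\}^{1/2}. \tag{5}$$
Blocks of very different shapes therefore barely interact. The remaining pairs can be estimated with random signs.

**Proposition 5.** Let $A_t,B_t\in\mathbb R^{m\times n}$ be chosen adaptively. Suppose that $\sum_tA_tA_t^\top$ and $\sum_tA_t^\top A_t$ always have spectral norm at most $\alpha$, and that the same holds for $B_t$ with bound $\beta$. After $A_t,B_t$ are chosen, draw fresh independent signs $\xi_{t,1},\dots,\xi_{t,k}$. Put $S_{r,t}=\sum_{s\le t}\xi_{s,r}A_s$ and $S'_{r,t}=\sum_{s\le t}\xi_{s,r}B_s$. For any $\Lambda>0$, with probability at least $1-(4kn+2n^2)e^{-\Lambda}$, for all $t$,
$$\Big\|\frac1k\sum_{r=1}^kS_{r,t}\otimes S'_{r,t}-\sum_{s\le t}A_s\otimes B_s\Big\|_2\le4\Lambda\sqrt{\alpha\beta/k}.$$

*Proof.* See Appendix D.

With a sufficiently large absolute constant $C$, set
$$\theta=\frac{\varepsilon}{16\kappa\ell^4},\qquad\Lambda=C\log\frac{nT}{\varepsilon\delta},\qquad k_{ij}=\big\lceil16\Lambda^2\bar\rho_i\bar\rho_j\theta^{-2}\big\rceil .$$

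**Algorithm 1** (step $t$).

1. Update $U,V$ by (1), starting a new epoch if $G_t$ is not accepted.
2. Delete all epochs with scale at most $\theta\lambda/2$.
3. Extend the lists and compute the cores $Z_t^i$.
4. For each ordered pair $(i,j)$, update the current epoch's estimate of $\Phi^{ij}$.
   - If $\min\{\rho_i/\rho_j,\rho_j/\rho_i\}\le\theta^2$, the estimate is zero.
   - Otherwise, if $d_id_j\le k_{ij}(d_i+d_j)$, add $Z_t^i\otimes Z_t^j$ to a stored sum. This represents $\Phi^{ij}$ exactly.
   - Otherwise, update the $k_{ij}$ pairs of signed sums from Proposition 5, storing only their cores.

The matrix $\mathcal R(\widehat F_t)$ is the sum of these estimates over the stored epochs, each multiplied by its scale. Theorem 1 is proved in Appendix E, including the rounding of the state.

## 6 Lower Bounds

The hard instance for Theorem 2 has block diagonal gradients. One block has $r$ rows and acts as an address. The other has $s$ rows and contains random signs.

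The cross-covariance of the two blocks holds about $rsn^2$ bits. Its relative size in the rearranged matrix is about $r^{-3/4}s^{-1/4}$. One further rank-one gradient moves any chosen slice of about $n^2$ bits into the optimal right factor. Maximizing $rs$ subject to $r^3s\lesssim\varepsilon^{-4}$ and $r,s\le m/2$ gives the three regimes. The proof is in Appendix F.

Positivity is essential for the upper bound.

**Proposition 6.** Let $2\le m\le n$, and allow signed updates $F\leftarrow F\pm\operatorname{vec}(G)\operatorname{vec}(G)^\top$. On streams of length $O(mn)$, the task in Theorem 2 then needs $\Omega(m^2n^2)$ bits already for $\varepsilon=\varepsilon_0$.

*Proof.* See Appendix F.

## 7 Higher Order Tensors

Yudin et al. (2025) also extend their update to gradients in $(\mathbb R^n)^{\otimes d}$, storing $dn^2$ numbers. In this setting let $\sigma(F)$ be the maximum of $\langle F,X_1\otimes\dots\otimes X_d\rangle$ over $\|X_k\|=1$. Memory close to the size of the factors no longer suffices.

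**Theorem 3.** Fix $d\ge3$, and let $n\ge3$ and $0<\varepsilon\le1/2$. Consider returning unit-norm factors with $\langle F,X_1\otimes\dots\otimes X_d\rangle\ge(1-\varepsilon)\sigma(F)$.

(a) A deterministic one-pass algorithm does this with $\widetilde O(n^{(d+3)/2}\varepsilon^{-2})$ bits between steps, if time and scratch space within a step are unrestricted.

(b) For $\varepsilon$ below an absolute constant, any randomized one-pass algorithm that succeeds with probability $2/3$ on every stream needs $\Omega(n^{(d+3)/2})$ bits.

The implied constants and logarithmic powers depend on $d$.

*Proof.* See Appendix G.

## 8 Related Work

Van Loan and Pitsianis (1993) reduce the nearest Kronecker product to an SVD. Morwani et al. (2024) connect it with Shampoo and measure quality by cosine similarity. DyKAF builds on the integrators of Lubich and Oseledets (2014) and Ceruti et al. (2022). Liu et al. (2026) compare coupled updates for the Frobenius norm and other divergences. To our knowledge, none of these online updates is known to approach the optimal factors on arbitrary streams.

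For streaming PCA, Price and Xun (2024) obtain nearly linear memory when the ratio of the top two eigenvalues is polylogarithmic. They also show that high accuracy needs quadratic memory when this ratio is constant. Like them, we use the growth of an unnormalized iterate to select a scale. Kacham and Woodruff (2024) study randomly ordered streams.

The map $Y\mapsto\sum_tG_tYG_t^\top$ is completely positive. Lancien and Winter (2017) compress trace-preserving maps of this kind to $\widetilde O(n/\varepsilon^2)$ random Kraus operators. Their guarantee is in the semidefinite order, and their representation has cubic size when $m=n$.

Several tools come from earlier work. The relation between $\sigma(F)$ and the two one-sided energies underlies Pisier's (1996) operator Hilbert space, and Proposition 4 is an online decomposition in that spirit. Growing a subspace by thresholding comes from online PCA (Karnin and Liberty, 2015). Signed sums go back to Alon et al. (1999), and our adaptive model is that of Ajtai et al. (2022). Theorem 3(a) combines matrix exponentiated updates (Tsuda et al., 2005), as used to learn quantum states (Aaronson et al., 2018), with merge-and-reduce (Bentley and Saxe, 1980).

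## 9 Conclusion

Near-optimal Kronecker factors can be maintained on any gradient stream without the full Fisher matrix. Under a constant gap, the memory needed for small relative error $\varepsilon$ is $\mathcal M(m,n,\varepsilon)$, up to polylogarithmic factors. Two questions remain open: whether the logarithmic overhead can be made practical, and whether the cosine guarantee alone allows a better dependence on $\varepsilon$.

# Supplementary Materials

## A Proof of Proposition 2

Let $\Phi$ and $\Psi$ be the compressions of $\mathcal R(F)$ and $\mathcal R(\widehat F)$ to symmetric matrices, and write $\sigma=\sigma(F)$. Proposition 1(a) gives $\|\Phi\|_2=\sigma$. Since $\|\Phi-\Psi\|_2\le\varepsilon\sigma$, we have $|\hat\sigma-\sigma|\le\varepsilon\sigma$ and
$$\langle F,|X|\otimes|Y|\rangle\ge\langle F,X\otimes Y\rangle\ge\hat\sigma-\varepsilon\sigma\ge(1-2\varepsilon)\sigma .$$
This proves the cosine bound. It also gives
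$$\|F-L\otimes R\|^2\le\|F\|^2-(\hat\sigma-\varepsilon\sigma)^2+\varepsilon^2\sigma^2\le\|F\|^2-\sigma^2+4\varepsilon\sigma^2 .$$

Now let $\gamma>0$. Then $K$ is unique and positive semidefinite. If $\varepsilon>\gamma/2$, the last claim follows from $\|L\otimes R\|+\|K\|\le2.5\sigma$.

Otherwise put $x=\operatorname{vec}X$ and $y=\operatorname{vec}Y$. Let $x_\perp,y_\perp$ be their components orthogonal to the leading singular vectors $u,v$ of $\Phi$. From $\hat\sigma x=\Psi y$ we get $\hat\sigma\|x_\perp\|\le\sigma_2\|y_\perp\|+\varepsilon\sigma$. The same holds with $x$ and $y$ exchanged. Hence both norms are at most $\varepsilon/(\gamma-\varepsilon)\le2\varepsilon/\gamma$, and
$$\|\hat\sigma X\otimes Y-K\|=\|\Psi yy^\top-\Phi vv^\top\|\le\varepsilon\sigma+\sqrt2\,\sigma\|y_\perp\|\le4\varepsilon\sigma/\gamma .$$
Finally, $L\otimes R=|\hat\sigma X\otimes Y|$ and $K=|K|$. The absolute value is 1-Lipschitz on symmetric matrices in the Frobenius norm, which finishes the proof. ∎

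## B Proof of Proposition 3

Let $N=\bar G_t\bar G_t^\top$ with $\|N\|_2\le1/2$. Substitution turns (1) into
$$U_t=U_{t-1}+\bar G_tV_{t-1}\bar G_t^\top+NU_tN .$$
This is solved entrywise in an eigenbasis of $N$. Its Neumann series shows that $U_t\succ0$, and then $V_t\succ0$. So (2) holds, and both sequences increase in the semidefinite order.

Let $F'$ be the Fisher matrix of the scaled gradients of the current epoch, including the candidate $\bar G_t$. Suppose $\sigma(F')\le1/2$. Proposition 1(a) gives $\|\bar G_t\|_2^2\le1/2$. Since $V_s\preceq V_t$ for $s\le t$,
$$0\preceq U_t\preceq I/\sqrt m+\sum_{s\le t}\bar G_sV_t\bar G_s^\top,\qquad\text{so}\qquad\|U_t\|\le1+\tfrac12\|V_t\|. \tag{6}$$
The same holds with $U$ and $V$ exchanged. Both norms are then at most 2, and the gradient is accepted.

This applies to the first gradient of an epoch, since then $\sigma(F')=\|G_t\|_2^2/\lambda\le1/2$. It also shows that a rejection implies $\sigma(F_t)>\lambda/2$. The new scale is either $2\lambda$ or less than $4\|G_t\|_2^2$, so it is at most $4\sigma(F_t)$. This bound persists because $\sigma(F_t)$ is nondecreasing. ∎

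## C Proof of Proposition 4

We use the classical dyadic bound for triangular truncation (Kwapień and Pełczyński, 1970).

**Lemma.** Let a matrix have $p\le n$ rows. In row $i$, keep the columns in a set $J_i$ and replace the other entries by zero. Suppose the sets $J_i$ are nested, and every submatrix consisting of kept entries has spectral norm at most $c$. Then the result has spectral norm at most $\ell c$.

*Proof.* Order the rows so that $J_1\subseteq\dots\subseteq J_p$, and let $i=\lceil p/2\rceil$. The rectangle $\{i,\dots,p\}\times J_i$ has norm at most $c$. The remaining entries form two patterns of the same type, on disjoint rows and disjoint columns. Each has at most $\lfloor p/2\rfloor$ rows. Induction gives the bound $(\lfloor\log_2p\rfloor+1)c$. ∎

Fix an epoch and a level $0\le a<a_*$, and put $u=2^{-a}$. By construction and by the monotonicity of $U_t$,
$$(I-H_{a,t})U_t(I-H_{a,t})\preceq2uI,\qquad x^\top U_tx\ge u/2\ \text{ for every listed }x. \tag{7}$$
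The factors of 2 leave room for rounding.

**Size of the cores.** The listed vectors are orthonormal and $\|U_t\|^2\le9$. By (7), there are at most $36\cdot4^a$ of them.

The range of $P_{a,t}$ lies in the span of lists $a$ and $a-1$, where list $-1$ is empty. Let $W_a$ contain these two lists, each padded with zero columns to its maximal length. For $a=a_*$ take $W_a=I_m$. In either case $W_a$ has at most $45\cdot4^a$ columns.

Then $P_{a,t}=W_aC_{a,t}$, where $\|C_{a,t}\|_2\le2$ and the rows of $C_{a,t}$ at unfilled positions are zero. Filling these positions later does not change the product. The same construction gives $Q_{b,t}=W'_bC'_{b,t}$. The core is $Z_t^i=C_{a,t}\bar G_t(C'_{b,t})^\top$.

**Domination by the weights.** For $0\le a<a_*$,
$$D_{a,t}^\top D_{a,t}\preceq U_t^2(U_t+uI)^{-2}\preceq2^aU_t.$$
The bound $D_{a,t}^\top D_{a,t}\preceq 2^aU_t$ is trivial for $a=-1$. It holds for $a=a_*$ because $U_t\succeq I/\sqrt m$. Therefore
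$$P_{a,t}^\top P_{a,t}\preceq3\cdot2^aU_t,\qquad\text{and likewise}\qquad Q_{b,t}^\top Q_{b,t}\preceq3\cdot2^bV_t. \tag{8}$$

**Accumulated increments.** Put $\Delta_t=U_t-U_{t-1}$, and write $[N_t]_t$ for the horizontal concatenation of matrices $N_t$ over the epoch. We claim that
$$\big\|[(I-D_{a,t})\Delta_t^{1/2}]_t\big\|_2\le3\ell\,2^{-a/2}\qquad(-1\le a\le a_*). \tag{9}$$
For $a=a_*$ the left side is zero. For $a=-1$ it is at most $\sqrt3$. For the other levels put $B_t=U_t+uI$, so that
$$I-D_{a,t}=(I-H_{a,t})+H_{a,t}\,uB_t^{-1}.$$
Work in an orthonormal basis that extends the final list. Multiplying the $t$-th block by $H_{a,t}$, or by $I-H_{a,t}$, then keeps nested sets of columns. The lemma applies to both terms.

For the first term, every rectangle of kept entries is a submatrix of $(I-H_{a,t})[\Delta_s^{1/2}]_{s\le t}$ for some $t$. By (7), its norm is at most $\sqrt{2u}$.

For the second term, use $B_t^{-1}\Delta_tB_t^{-1}\preceq B_{t-1}^{-1}-B_t^{-1}$. This holds because the difference of the two sides is $(B_{t-1}^{-1}-B_t^{-1})B_{t-1}(B_{t-1}^{-1}-B_t^{-1})$. Telescoping gives $\|[uB_t^{-1}\Delta_t^{1/2}]_t\|_2^2\le u$.

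The two terms contribute at most $\ell(\sqrt2+1)\sqrt u$, which proves (9).

**Conclusion.** Since $P_{a,t}=(I-D_{a-1,t})-(I-D_{a,t})$, inequality (9) gives $\|[P_{a,t}\Delta_t^{1/2}]_t\|_2\le8\ell\,2^{-a/2}$. By (8) and (2),
$$\sum_tG^i_t(G^i_t)^\top\preceq3\cdot2^b\sum_tP_{a,t}\bar G_tV_t\bar G_t^\top P_{a,t}^\top\preceq3\cdot2^b\sum_tP_{a,t}\Delta_tP_{a,t}^\top\preceq192\ell^2\,2^{b-a}I .$$
Exchanging rows and columns proves the other half of (3). ∎

## D Proof of Proposition 5

We use the following martingale bound. Let $\xi_s$ be fresh random signs, and let the $p\times q$ matrices $N_s$ be determined before $\xi_s$ is drawn. For $v>0$,
$$\Pr\Big[\exists t:\ \Big\|\sum_{s\le t}\xi_sN_s\Big\|_2\ge\sqrt{2v\Lambda},\ \ \sum_{s\le t}N_sN_s^\top\preceq vI,\ \ \sum_{s\le t}N_s^\top N_s\preceq vI\Big]\le(p+q)e^{-\Lambda}. \tag{10}$$
This is Theorem 2.3 of Tropp (2011) applied to the symmetric dilations $\tilde N_s$, for which $\log\mathbb E\,e^{z\xi_s\tilde N_s}\preceq z^2\tilde N_s^2/2$ conditionally on the past.

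By (10), with probability at least $1-4kne^{-\Lambda}$, we have $\|S_{r,t}\|_2^2\le2\alpha\Lambda$ and $\|S'_{r,t}\|_2^2\le2\beta\Lambda$ for all $r$ and $t$. Since $\xi_{s,r}^2=1$,
$$\sum_rS_{r,t}\otimes S'_{r,t}-k\sum_{s\le t}A_s\otimes B_s=\sum_{s\le t}\sum_r\xi_{s,r}N_{s,r},\qquad N_{s,r}=A_s\otimes S'_{r,s-1}+S_{r,s-1}\otimes B_s .$$
Order the pairs $(s,r)$ lexicographically. Each $N_{s,r}$ is then determined before its sign. On the event above,
$$\sum_{s,r}N_{s,r}N_{s,r}^\top\preceq2k\sum_s\big(2\beta\Lambda\,A_sA_s^\top\otimes I+2\alpha\Lambda\,I\otimes B_sB_s^\top\big)\preceq8k\alpha\beta\Lambda I .$$
The same bound holds for $\sum N_{s,r}^\top N_{s,r}$. Apply (10) with $v=8k\alpha\beta\Lambda$ and $p+q\le2n^2$, and divide by $k$. ∎

## E Proof of Theorem 1

**Error.** Fix an epoch number and a sampled pair $(i,j)$. Let $A_t=G_t^i$ and $B_t=G_t^j$ during that epoch, and zero otherwise. These matrices are functions of $G_1,\dots,G_t$, so they are fixed before the signs of step $t$ are drawn.

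By (3), Proposition 5 applies with $\alpha=\kappa\bar\rho_i$ and $\beta=\kappa\bar\rho_j$. It gives error at most $\kappa\theta$ at all times. There are at most $T$ epochs and $\ell^4$ pairs, and $k_{ij}=O(n\Lambda^2\theta^{-2})$. For large $C$, the total failure probability is at most $\delta$.

A pair estimated by zero also has error at most $\kappa\theta$, by (5). The scales are distinct powers of two, so their sum is at most $2\lambda\le8\sigma(F_t)$. The stored epochs therefore contribute error at most
$$8\kappa\ell^4\theta\,\sigma(F_t)=\varepsilon\sigma(F_t)/2.$$

By (5), a whole epoch of scale $\lambda'$ has rearranged spectral norm at most $\kappa\ell^4\lambda'$. The deleted scales sum to at most $\theta\lambda$, so the deleted epochs contribute at most $\varepsilon\sigma(F_t)/4$. This leaves $\varepsilon\sigma(F_t)/4$ for rounding.

**Memory.** Consider a pair that is not estimated by zero, with $d_i\le d_j$. Up to constants, exact storage costs $c_{\rm ex}=d_id_j$ numbers and sampling costs $c_{\rm sa}=\Lambda^2\theta^{-2}\bar\rho_i\bar\rho_jd_j$. The algorithm pays the smaller cost, which we bound in three ways.

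First, $\bar\rho_i/\bar\rho_j\le\max\{\rho_i/\rho_j,\rho_j/\rho_i\}<\theta^{-2}$. By (4),
$$c_{\rm sa}\le16\Lambda^2\theta^{-2}n^2\,\bar\rho_i/\bar\rho_j\le16\Lambda^2n^2\theta^{-4}.$$
Second, (4) gives $c_{\rm sa}\le16\Lambda^2\theta^{-2}n^2\sqrt{d_j/d_i}$. Hence
$$\min\{c_{\rm sa},c_{\rm ex}\}\le c_{\rm sa}^{2/3}c_{\rm ex}^{1/3}\le(16\Lambda^2\theta^{-2}n^2d_j)^{2/3}=O(\Lambda^{4/3}n^2m^{2/3}\theta^{-4/3}).$$
Third, $c_{\rm ex}=O(m^2n^2)$.

So each pair costs $\widetilde O(\mathcal M)$. There are at most $\ell^4$ pairs and $O(\log(1/\theta))$ stored epochs. The weights and lists take $O(n^2)$ numbers per epoch. The total is $O(\mathcal M\Lambda^{31})$ numbers; we have not optimized this power.

**Time.** The weights, lists and cores take $\widetilde O(n^3)$ operations per step, and each stored sum is updated once. For a product with $\operatorname{vec}(Y)$, changing to core coordinates and back costs $O(n^3)$ per pair. An exactly stored pair then costs $O(d_id_j)$. Each sample costs $O(n(d_i+d_j))$, by the identity $(S\otimes S')\operatorname{vec}(Y)=\operatorname{vec}(SYS'^\top)$. The transpose is handled in the same way.

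**Rounding.** Use a grid of spacing $\eta=(\varepsilon/(nT))^{C'}$, with a large constant $C'$.

- At the end of a step, store $U_t$ as a symmetric grid matrix between $U_t$ and $U_t+2n\eta I$, and likewise for $V_t$. This preserves (2). It adds at most $2Tn^{3/2}\eta\le1/2$ to the constant 1 in (6), which still gives the acceptance bound 3.
- Round each new eigenvector before storing it. Define the orthonormal list by Gram–Schmidt on the stored vectors in order, so that old list vectors never change. The exact new eigenvectors are orthonormal and orthogonal to the old list. The new list vectors therefore differ from them by $\operatorname{poly}(n)\eta$, and (7) still holds.
- Round all stored sums after each step. Core entries are bounded by 4, so the sums have entries of size $O(T)$ with errors at most $T\eta$. This changes $\mathcal R(\widehat F_t)$ by at most $\operatorname{poly}(n,T)\eta\lambda\le\varepsilon\sigma(F_t)/4$.

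Each of these numbers needs $O(\log(nT/\varepsilon))$ bits. Each scale is stored by its exponent, which has magnitude $O(\Gamma+\log(nT))$. ∎

## F Proofs of Theorem 2 and Proposition 6

We use two standard facts.

1. There is $C_0\ge1$ such that a uniformly random $p\times q$ sign matrix has spectral norm at most $C_0\sqrt{\max\{p,q\}}$ with probability at least $0.999$ (Vershynin, 2018, Theorem 4.4.5).
2. Suppose Alice sends one message about $N$ uniform bits, from which Bob guesses a uniformly chosen bit with probability at least $0.6$. Then the message has $\Omega(N)$ bits, even with shared randomness (Ambainis et al., 2002).

In each reduction, Alice runs the algorithm on her updates and sends its state to Bob. Put $\omega=100C_0^2$ and $\varepsilon_0=1/(10100C_0^2)$.

### F.1 Proof of Theorem 2

**Alice's stream.** Let $h=\lfloor n/2\rfloor$ and $1\le r,s\le\lfloor m/2\rfloor$. Alice holds uniform sign matrices $W_{ab}\in\{\pm1\}^{h\times h}$ for $a\le r$ and $b\le s$. Let $B_{ai}\in\{\pm1\}^{s\times h}$ be the matrix whose row $b$ is row $i$ of $W_{ab}$. For $a\le r$ and $i\le h$ she inserts
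$$G_{ai}=\begin{pmatrix}c_1e_ae_i^\top&0\\0&c_2B_{ai}\end{pmatrix},\qquad c_1^2=\frac1{\sqrt{rh}},\qquad c_2^2=\frac1{rh\sqrt{sh}} .$$
The upper block is $r\times h$, and the matrix is padded with zeros to size $m\times n$. Put $\tau=c_1c_2h=r^{-3/4}s^{-1/4}$.

The map $\Phi(Y)=\sum G_{ai}YG_{ai}^\top$ acts separately on the four blocks of $Y$. With probability at least $0.997$, all of the following hold.

- $\Phi_{11}(Y)=c_1^2\operatorname{tr}(Y)I_r$ has norm 1.
- $\Phi_{12}(Y)_{ab}=(\tau/h)\langle W_{ab},Y\rangle$. This is $\tau/h$ times an $rs\times h^2$ sign matrix with $rs\le h^2$, so $\|\Phi_{12}\|_2=\|\Phi_{21}\|_2\le C_0\tau$.
- The horizontal and vertical concatenations of the $B_{ai}$ are sign matrices of sizes $s\times rh^2$ and $rhs\times h$. By Proposition 1(b), $\|\Phi_{22}\|_2\le c_2^2C_0^2\sqrt{rh^2}\sqrt{rhs}=C_0^2$.

Assume this event, so that $\|\Phi\|_2\le C_0^2$.

**Bob's gradient.** Bob wants an entry of $W_{ab}$. He inserts $\sqrt\omega\,xe_1^\top$ with $x=(e_a+e_{r+b})/\sqrt2$. The stream now has $rh+1\le mn$ gradients. His update adds $\omega X_0\otimes Y_0$ to the Fisher matrix, where $X_0=xx^\top$ and $Y_0=e_1e_1^\top$.

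The result satisfies $\omega\le\sigma\le101C_0^2$ and $\sigma_2\le C_0^2$. Its gap is therefore at least $0.99$.

Write $K=\sigma X\otimes Y$ with $\|X\|=\|Y\|=1$. The singular vector equations are
$$\sigma X=\Phi(Y)+\omega\langle Y_0,Y\rangle X_0,\qquad\sigma Y=\Phi^*(X)+\omega\langle X_0,X\rangle Y_0 .$$
The $(1,2)$ block of $Y_0$ is zero, and that of $X_0$ is $e_ae_b^\top/2$. Let $Z$ be the $(1,2)$ block of the matrix with vectorization $\mathcal R(K)^\top\operatorname{vec}(X_0)$. Then
$$Z=\sigma\langle X_0,X\rangle Y_{12}=\langle X_0,X\rangle\Phi_{12}^*(X_{12})=\nu\frac\tau hW_{ab}+\frac{\langle X_0,X\rangle}{\sigma}\Phi_{12}^*\Phi_{12}(Y_{12}),$$
where
$$\nu=\frac{\omega\langle X_0,X\rangle\langle Y_0,Y\rangle}{2\sigma}=\frac{\sigma-\langle X,\Phi(Y)\rangle}{2\sigma}\ge0.495 .$$
The last term in $Z$ has norm at most $C_0^2\tau^2/\omega\le\tau/100$.

**Decoding.** Suppose $\tau\ge\varepsilon/\varepsilon_0$. If the algorithm succeeds, replacing $K$ by its output changes $Z$ by at most $\varepsilon\sigma\le\tau/100$. Bob then knows $\nu(\tau/h)W_{ab}$ to within $\tau/50$ in the Frobenius norm. The fraction of wrong signs is at most $(0.02/0.495)^2<0.002$.

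He therefore guesses a uniformly chosen bit with probability at least $2/3-0.005>0.6$. The memory is $\Omega(rsh^2)$ bits.

**Parameters.** Put $z=(\varepsilon_0/\varepsilon)^4\ge1$. The condition on $\tau$ is $r^3s\le z$. Take
$$s=\min\{\lfloor z\rfloor,\lfloor m/2\rfloor\},\qquad r=\min\{\lfloor(z/s)^{1/3}\rfloor,\lfloor m/2\rfloor\}.$$
Then $rs=\Omega(\min\{z,z^{1/3}m^{2/3},m^2\})$, so $rsh^2=\Omega(\mathcal M)$. ∎

### F.2 Proof of Proposition 6

Let $X_1,\dots,X_p$ and $Y_0,\dots,Y_{q-1}$ be orthonormal bases of the symmetric matrices of sizes $m$ and $n$. Alice holds a uniform $p\times(q-1)$ sign matrix $W$. She inserts
$$q^{-1/2}\sum_i\sum_{j\ge1}W_{ij}X_i\otimes Y_j$$
through its eigendecomposition. Bob, who wants an entry of row $i$, inserts $\omega X_i\otimes Y_0$ in the same way.

With probability at least $0.999$ we have $\|W\|_2\le C_0\sqrt q$. Then $\omega\le\sigma\le101C_0^2$ and $\sigma_2\le C_0$, so the gap is at least $0.99$. In these coordinates, the singular vector equation shows that the leading left singular vector $u$ satisfies $\|uu^\top e_i-e_i\|\le C_0/\omega$.

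The coordinates $j\ge1$ of $\mathcal R(K)^\top e_i$ equal $q^{-1/2}W^\top uu^\top e_i$. This vector is within $C_0^2/\omega=1/100$ of $q^{-1/2}W^\top e_i$. A successful output adds error at most $\varepsilon_0\sigma\le1/100$, so at most $q/2500$ signs are wrong. Fact 2 gives $\Omega(pq)=\Omega(m^2n^2)$ bits. ∎

## G Proof of Theorem 3

### G.1 Upper bound

Let $D=n^d$. For a nonzero product projector $P=P_1\otimes\dots\otimes P_d$, set
$$w(P)=\sqrt{\operatorname{rank}(P)/D},\qquad f_F(P)=\langle F,P\rangle+w(P)\operatorname{tr}F .$$
For $F,F'\succeq0$, write $F'\approx_\eta F$ if $e^{-\eta}f_F(P)\le f_{F'}(P)\le e^\eta f_F(P)$ for all such $P$. This relation is preserved under sums, and the errors add under composition.

**Compression.** Let $\operatorname{tr}F=1$, and let $\zeta>0$ be small. Round orthonormal bases of the ranges of the factors. This replaces any $P$ with factor ranks $p_k$ by a product projector with the same ranks, within spectral distance $\zeta D^{-1/2}\le\zeta w(P)$. The rounded projector is described by $O(n\sum_kp_k\log(D/\zeta))$ bits.

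Start with $H=0$, and let $F'=e^H/\operatorname{tr}e^H$. While some rounded $P$ satisfies
$$|\langle F-F',P\rangle|>2\zeta f_{F'}(P),$$
add $\xi\zeta P$ to $H$, where $\xi$ is the sign of $\langle F-F',P\rangle$.

The potential $\log\operatorname{tr}e^H-\langle F,H\rangle$ is nonnegative and starts at $\log D$. By the Golden–Thompson inequality, one update changes it by at most
$$(e^{\xi\zeta}-1)\langle F',P\rangle-\xi\zeta\langle F,P\rangle\le\zeta^2\langle F',P\rangle-\zeta|\langle F-F',P\rangle|\le-2\zeta^2w(P).$$
So the process stops, and the weights $w(P)$ of the projectors used sum to at most $\zeta^{-2}\log D$. Also,
$$\sum_kp_k\le d\sqrt{n\operatorname{rank}P}=d\sqrt{nD}\,w(P).$$
The list of updates therefore takes $\widetilde O(n^{(d+3)/2}\zeta^{-2})$ bits.

At termination, $f_F$ and $f_{F'}$ agree within a factor $1\pm2\zeta$ on rounded projectors. Rounding changes each of them by a relative amount at most $\zeta$. Hence $F'\approx_{O(\zeta)}F$. For a general $F\succeq0$, we also store its trace rounded to a power of $e^\zeta$.

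**Streaming.** Compress each new term of $F_t$ and give it level 0. Whenever two summaries have the same level, compress their sum and raise the level by one. There are $O(\log(2T))$ summaries, and their sum satisfies $F'\approx_\eta F_t$ with $\eta=O(\zeta\log(2T))$.

**Accuracy.** Write $F=F_t$. We have $\langle F,P\rangle\le\sigma(F)\sqrt{\operatorname{rank}P}$, and in particular $\operatorname{tr}F\le\sigma(F)\sqrt D$. Taking $P=I$ shows that the traces of $F$ and $F'$ agree within a factor $e^{\pm\eta}$. For $\eta\le1$ it follows that
$$|\langle F-F',P\rangle|=O(\eta)\,\sigma(F)\sqrt{\operatorname{rank}P}.$$

Let $X\succeq0$ have unit norm and eigenvalues $\mu_1\ge\dots\ge\mu_n$, and put $\mu_{n+1}=0$. Then $X$ is a combination of projectors of ranks $p=1,\dots,n$ with coefficients $\mu_p-\mu_{p+1}$, and
$$\sum_p(\mu_p-\mu_{p+1})\sqrt p\le\sum_p\mu_p/\sqrt p\le\sqrt{1+\ln n}.$$
So the error on every product of positive semidefinite unit factors is $O(\eta(1+\ln n)^{d/2})\sigma(F)$.

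Choose $\zeta$ so that this is at most $\varepsilon\sigma(F)/2$, and return the best such product for $F'$. The proof of Proposition 1(a) applies to $d$ factors, so the restriction to positive semidefinite factors loses nothing. ∎

### G.2 Lower bound

Let $k=\lfloor\sqrt n\rfloor$, and label $k^2$ coordinates of $\mathbb R^n$ by pairs in $[k]^2$. For $z\in[k]^{d-1}$, let $E_z$ be the tensor product of the projectors onto the coordinates $(z_1,z_2),(z_2,z_3),\dots,(z_{d-1},z_1)$.

For unit-norm factors put $x_z=\langle E_z,X_1\otimes\dots\otimes X_{d-1}\rangle$. Arrange the absolute values of the labeled diagonal entries of $X_j$ in a $k\times k$ matrix $N_j$. Since $d-1\ge2$,
$$\sum_z|x_z|=\operatorname{tr}(N_1\cdots N_{d-1})\le\prod_j\|N_j\|\le1. \tag{11}$$

Let $h=\lfloor(n-1)/2\rfloor$. Alice holds a uniform $h\times h$ sign matrix $W_z$ for every $z$. If $\|W_z\|_2\le C_0\sqrt h$, let $Z_z$ be the positive semidefinite matrix
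$$\begin{pmatrix}I&W_z/(C_0\sqrt h)\\W_z^\top/(C_0\sqrt h)&I\end{pmatrix},$$
padded with zeros to size $n\times n$ and scaled to unit norm. The entries of its off-diagonal blocks have modulus at least $1/(2C_0h)$. Otherwise let $Z_z=0$. She inserts gradients whose Fisher matrix is $\sum_zE_z\otimes Z_z$.

Bob wants an entry of $W_z$. He inserts one gradient that adds $E_z\otimes Y_0$, where $Y_0=e_ne_n^\top$. With probability at least $0.999$ we have $Z_z\ne0$, and then $\sigma(F)\ge\|Z_z+Y_0\|=\sqrt2$. By (11), every output satisfies
$$\langle F,X_1\otimes\dots\otimes X_d\rangle\le|x_z|\,|\langle X_d,Z_z+Y_0\rangle|+1-|x_z| .$$
For small $\varepsilon$, a successful output has value at least $(1-\varepsilon)\sqrt2>1$. This forces $|\langle X_d,Z_z+Y_0\rangle|\ge(1-\varepsilon)\sqrt2$.

Thus one of $\pm X_d$ is within $\sqrt{2\varepsilon}$ of $(Z_z+Y_0)/\sqrt2$, and the last diagonal entry identifies which one. From it Bob reads all but a fraction $16C_0^2\varepsilon$ of the signs of $W_z$. For small constant $\varepsilon$, Fact 2 of Appendix F gives $\Omega(k^{d-1}h^2)=\Omega(n^{(d+3)/2})$ bits. ∎
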